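# How Far Can Entropy Projection Go in MRF Dual Decomposition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition bounds the minimum energy of a Markov Random Field (MRF) by distributing its costs among trees. In the Mirror Descent method of Luong, Parpas, Rueckert and Rustem, the entropy phase hands out only nonnegative fractions of each cost. We determine how much of the LP bound such splittings can reach with the best choice of unrolled trees. For Potts models and for convex priors on ordered labels, they reach all of it. For a metric on $L$ labels they lose at most a factor $O(\log L)$. Our main result is that this factor is tight: on diamond metrics, no family of trees avoids a loss of $\Omega(\log L)$. The proof also shows that every basis of the transportation cost space of a diamond graph has unconditional constant $\Omega(\log L)$, which strengthens the known bound on its distance from $\ell_1$.

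## 1 Introduction

The LP relaxation of MRF minimization is commonly solved by splitting the costs among tree-structured slaves and maximizing the sum of their minima [2,3]. When the shares may have either sign, every family of trees covering the graph gives the LP bound. Luong et al. [1] proposed to search first among multiplicative splittings, in which each cost is divided according to a point of a simplex. Entropy projection on these simplexes has an explicit stepsize, and its rate depends only logarithmically on the number of trees. They point out that this phase can stop short of the optimum, so they follow it with a Euclidean phase. They leave the relation between the dual gap and the feasible sets to future work.

The same restriction appears in automated planning as nonnegative cost partitioning [4], where negative shares are known to help [5]. For metric labeling, the ratio between the integer optimum and the LP bound is well studied [6,7]. We know of no earlier estimate of the ratio between the LP bound and the best multiplicative splitting of a metric MRF.

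This paper asks whether the Euclidean phase is needed at all, or whether better trees could replace it. We give the entropy phase as much freedom as possible. It may split pairwise as well as unary terms, use any number of trees, and use trees that visit a node repeatedly.

Our contributions are the following.

- We give a primal description of the best multiplicative bound (Lemma 1), and show that it equals the LP bound for Potts models and convex priors (Theorem 1).
- We show that the worst ratio between the two bounds, over metrics on $L$ labels, is $\Theta(\log L)$ (Theorems 2 and 3).
- We show that the transportation cost space of the diamond graph of depth $J$ has unconditional basis constant $\Omega(J)$ (Corollary 1). Bounds of this order were known for its Banach–Mazur distance to $\ell_1$ [8] and for its $L_1$-distortion [9]. Those bounds do not exclude a good unconditional basis.

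## 2 Background

Let $G=(V,E)$ be a finite graph and $M$ a set of $L\ge2$ labels. The unary costs $\theta_{a,i}$ and pairwise costs $\theta_{ab,ij}$ are finite and nonnegative. We identify $(ab,ij)$ with $(ba,ji)$ and write $I$ for the set of all terms. Let $\mathcal P$ be the set of probability vectors on $M$. The LP bound is
$$F^*=\min\{\langle\theta,x\rangle:\ x_a\in\mathcal P,\ \ x_{ab}\text{ is a coupling of }x_a\text{ and }x_b\}.\tag{1}$$

**Multiplicative Splitting:** A *slave* is a finite tree with a map from its nodes to $V$ that takes edges to edges. Subtrees of $G$ and unrolled computation trees are examples. Each term of a slave is a *copy* of a term in $I$.

Given a finite family $T$ of slaves, let $T(\iota)$ be the set of copies of $\iota\in I$. Let $\Delta$ be the product of the simplexes on the nonempty sets $T(\iota)$. A point $\rho\in\Delta$ gives the copy $c\in T(\iota)$ the cost $\rho_c\theta_\iota$. Let $F_T(\rho)$ be the sum of the minimum energies of the slaves, and put
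$$F_\Delta=\sup_T\max_{\rho\in\Delta}F_T(\rho).$$

The relaxation (1) is exact on trees, so the minimax theorem gives
$$\max_{\rho\in\Delta}F_T(\rho)=\min_x\sum_{\iota\in I}\theta_\iota\max_{c\in T(\iota)}x_c.\tag{2}$$
Here $x$ consists of one feasible point of (1) for each slave, and an empty maximum is zero. Copying an optimal LP solution to every slave shows that $F_\Delta\le F^*$.

**The Ratio:** An *instance over a metric* $d$ on $M$ has arbitrary nonnegative unary costs and $\theta_{ab,ij}=w_{ab}\,d(i,j)$ with $w_{ab}\ge0$. We write $\Gamma(d)$ for the least constant such that $F^*\le\Gamma(d)F_\Delta$ for all instances over $d$. The letters $C$ and $c$ in estimates denote positive absolute constants.

## 3 The Limit of the Entropy Phase

Call a vector $z\ge0$ indexed by $I$ *admissible* if there are nonempty compact sets $K_a\subset\mathcal P$, $a\in V$, such that:

- **(A1)** $\mu\le z_a$ entrywise for every $\mu\in K_a$;
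- **(A2)** for each edge $ab$, in both directions, every $\mu\in K_a$ has a coupling with some $\mu'\in K_b$ that is entrywise at most $z_{ab}$.

**Lemma 1.** *$F_\Delta=\min\{\langle\theta,z\rangle: z\text{ admissible}\}$.*

*Proof.* Let $z$ be admissible. Root each slave, choose the root marginal in the corresponding set $K_a$, and extend edge by edge using (A2). Every copy of $\iota$ receives a value at most $z_\iota$. By (2), $F_\Delta\le\langle\theta,z\rangle$.

Conversely, let $T_n$ contain, for each $a$, the tree of all walks of length at most $n$ from $a$. Each walk is mapped to its last node. Take a minimizer in (2) for each $T_n$. Along a diagonal subsequence, these minimizers converge on every copy.

Let $z_\iota$ be the supremum of the limiting values over the copies of $\iota$. Then $\langle\theta,z\rangle\le F_\Delta$. Let $K_a$ be the closure of the set of limiting marginals at walks ending in $a$. Condition (A1) is clear. Every walk extends to every neighbour of its last node, so (A2) follows by compactness. □

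We will use two elementary estimates. For admissible $z$ and $S\subset M$, put $h_a(S)=\max_{\mu\in K_a}\mu(S)$. This set function is subadditive, and (A2) gives
$$h_a(S)-h_b(S')\le z_{ab}\big(S\times(M\setminus S')\big).\tag{3}$$
Write $\mathrm{TV}$ for total variation distance. If $h,h'$ are nonnegative vectors with sums $|h|\ge|h'|>0$, then $h'/|h'|\ge h'/|h|$, and hence
$$\mathrm{TV}\Big(\frac h{|h|},\frac{h'}{|h'|}\Big)\le\frac1{|h|}\sum_i(h_i-h'_i)_+.\tag{4}$$

**Theorem 1.** *$F_\Delta=F^*$ in each of the following cases.*

1. *Potts costs $\theta_{ab,ij}=w_{ab}\mathbb 1[i\ne j]$. Here it suffices to use spiders, each formed by gluing copies of $L$ simple paths of $G$ at their common starting node.*
2. *$M=\{1,\dots,L\}$ and $\theta_{ab,ij}=g_{ab}(i-j)$, where $g_{ab}\ge0$ is convex and $g_{ab}(0)=0$.*

*Proof.* (1) Let $T$ be the family of all spiders, allowing legs of length zero. Take a minimizer in (2) and put $z_\iota=\max_{c\in T(\iota)}x_c$. Define
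$$h_{a,i}=\min_{a=a_0,\dots,a_n}\Big(z_{a_n,i}+\sum_{q=1}^n\sum_{j\ne i}z_{a_{q-1}a_q,ij}\Big),$$
where the minimum is over simple paths. Then $h_{a,i}\le z_{a,i}$ and $h_{a,i}-h_{b,i}\le\sum_{j\ne i}z_{ab,ij}$.

Consider the spider at $a$ whose $i$-th leg attains $h_{a,i}$. Its central marginal gives label $i$ mass at most $h_{a,i}$, so $|h_a|\ge1$. Put $x_a=h_a/|h_a|$. Then $x_a\le z_a$, and (4) gives $\mathrm{TV}(x_a,x_b)\le\sum_{i\ne j}z_{ab,ij}$. With maximal couplings on the edges, this is an LP solution of cost at most $\langle\theta,z\rangle$.

(2) Let $z$ be admissible. Define $x_a$ by $x_a(\{i\ge s\})=h_a(\{i\ge s\})$. Subadditivity gives $x_a\le z_a$. The monotone coupling of $x_a$ and $x_b$ gives the rectangle $\{i\ge s,\ j<s'\}$ the mass
$$\big(h_a(\{i\ge s\})-h_b(\{j\ge s'\})\big)_+.$$
By (3), this is at most the $z_{ab}$-mass of the rectangle. The same holds with $a$ and $b$ exchanged.

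The function $g_{ab}(i-j)$ is a nonnegative combination of the functions $(i-j-n)_+$ and $(j-i-n)_+$ with $n\ge0$. Since $(i-j-n)_+=\sum_s\mathbb 1[i\ge s,\ j<s-n]$, the LP cost is again at most $\langle\theta,z\rangle$. □

The second case is a form of the max-flow min-cut theorem for Ishikawa's construction [10]. For general metrics we pass to random hierarchies, as Kleinberg and Tardos [6] do.

**Theorem 2.** *Every metric on $L$ labels satisfies $\Gamma(d)\le C\log L$.*

*Proof.* We use the theorem of Fakcharoenphol, Rao and Talwar [11]. There is a random sequence of nested partitions $\Pi_0=\{M\},\dots,\Pi_n$, ending in singletons, and a scale $\gamma>0$ such that
$$d'(i,j)=\sum_{q=1}^n\gamma2^{-q}\,\mathbb 1[\Pi_q\text{ separates }i,j]$$
satisfies $d\le d'$ and $\mathbb E\,d'\le C(\log L)\,d$.

Fix the partitions and an admissible $z$. Put $x_a(M)=1$. Going down the hierarchy, divide the mass $x_a(R)$ of each block among its children $S$ in proportion to $h_a(S)$. By induction and subadditivity,
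$$x_a(R)\le h_a(R)\le\sum_{S\text{ child of }R}h_a(S).\tag{5}$$
The first inequality also holds for singletons, so $x_a\le z_a$.

For an edge $ab$, let $t_q$ be the total variation distance between $x_a$ and $x_b$ on $\Pi_q$. Let $\zeta_q$ be the $z_{ab}$-mass of the pairs separated by $\Pi_q$. Couple the blocks of $\Pi_{q-1}$ maximally. When they agree, couple their children maximally. Then (4), (5) and (3) give
$$t_q\le t_{q-1}+\sum_{S\in\Pi_q}|h_a(S)-h_b(S)|\le t_{q-1}+2\zeta_q.$$

Matching mass from the singletons upwards gives a coupling of $x_a$ and $x_b$ with $d'$-cost
$$\sum_q\gamma2^{-q}t_q\le4\sum_q\gamma2^{-q}\zeta_q=4\langle d',z_{ab}\rangle.$$
Hence $F^*\le\sum_a\langle\theta_a,z_a\rangle+4\sum_{ab}w_{ab}\langle d',z_{ab}\rangle$. Take expectations and apply Lemma 1. □

## 4 Lower Bound Analysis

We now show that Theorem 2 is tight. A small value of $\Gamma(d)$ yields a smooth map $s$ on distributions, with $s(\mu)\le\Gamma(d)\mu$, whose derivative has an unconditional expansion. On a diamond graph, such a derivative can respond to only $O(\Gamma(d))$ scales in total. The inequality $s(\mu)\le\Gamma(d)\mu$ will force a response at a constant fraction of the scales.

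### 4.1 Linearization

Fix $d$ on $L\ge3$ labels, and write $\Gamma=\Gamma(d)$ and $\bar d=\sum_{i,j}d(i,j)$. Let $X=\{y\in\mathbb R^M:\sum_iy_i=0\}$, with the *transportation norm*
$$\|y\|=\max\{\langle\sigma,y\rangle:\sigma\text{ is 1-Lipschitz}\}.$$
By Kantorovich duality, $\|\mu-\mu'\|$ is the least $d$-cost of a coupling of $\mu$ and $\mu'$. Let $B$ and $\mathbb S$ be the Euclidean unit ball and sphere of $X$. Write $h_K(u)=\max_{\mu\in K}\langle u,\mu\rangle$.

**Lemma 2.** *One can assign a point $\chi(K)\in\mathcal P$ to every nonempty compact convex $K\subset\mathcal P$ so that:*

1. *$\chi(K)_i\le\Gamma\max_{\mu\in K}\mu_i$ for all $i$;*
2. *if $\alpha,\beta\ge0$ and $|h_K(u)-h_{K'}(u)|\le\alpha|u_i-u_j|+\beta$ on $\mathbb S$, then*
$$\|\chi(K)-\chi(K')\|\le\Gamma\big(2\alpha\,d(i,j)+\beta\bar d\big).$$

*Proof.* Let $\operatorname{cost}(K,K')$ be the least value of $\langle d,z\rangle$ over matrices $z$ that satisfy (A2) for the pair $K,K'$. The minimum is attained by compactness.

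Under the hypothesis of part 2, each of $K,K'$ lies in the sum of the other with $[-\alpha,\alpha](\delta_i-\delta_j)+\beta B$. Suppose $\mu'-\mu$ lies in this last set. In a maximal coupling of $\mu$ and $\mu'$, the entries $(i,j)$ and $(j,i)$ are at most $\alpha+\beta$. All other off-diagonal entries are at most $\beta$, and diagonal entries cost nothing. Thus $\operatorname{cost}(K,K')\le2\alpha\,d(i,j)+\beta\bar d$.

Take finitely many sets $K_a$ as the nodes of a complete graph. Put $z_{a,i}=\max_{\mu\in K_a}\mu_i$, and use cheapest matrices on the edges. This $z$ is admissible, so $F^*\le\Gamma\langle\theta,z\rangle$ for all unary costs and weights. That is,
$$\min_{x_a\in\mathcal P}\Big\{\sum_{a,i}\theta_{a,i}(x_{a,i}-\Gamma z_{a,i})+\sum_{ab}w_{ab}\big(\|x_a-x_b\|-\Gamma\operatorname{cost}(K_a,K_b)\big)\Big\}\le0.$$
The expression is convex in $x$ and linear in $(\theta,w)$. Restrict $(\theta,w)$ to a simplex and apply the minimax theorem. We obtain one $x$ for which the coefficient of every $\theta_{a,i}$ and every $w_{ab}$ is nonpositive.

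This proves the lemma for finite families of sets. The conditions are closed, so Tychonoff's theorem gives the general case. □

Say that a linear map $A:X\to X$ has a *$U$-expansion* if there is a finite measure $\pi$ on a bounded set of pairs $(u,k)\in\mathbb R^M\times X$ such that
$$Ay=\int\langle u,y\rangle\,k\;d\pi,\qquad\int|u_i-u_j|\,|\langle\sigma,k\rangle|\,d\pi\le U\,d(i,j)\tag{6}$$
for all $y\in X$, all labels $i,j$ and all 1-Lipschitz $\sigma$.

The next lemma follows the classical method of turning Lipschitz retractions and selections into linear maps [12,13]. Let $\xi\in X$ be a random vector with a smooth symmetric density $\kappa$ supported in $rB$. For $\mu\in\mathcal P$ with $\min_i\mu_i>r$, define
$$s(\mu)=\mathbb E\,\chi(\{\mu+\xi\})\in\mathcal P.$$
This map is smooth, and $s(\mu)\le\Gamma\mu$.

**Lemma 3.** *If $\min_i\nu_i>r$, the derivative $s'(\nu)$ has a $2\Gamma$-expansion.*

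*Proof.* Let $\mathcal G_n$ be the finite-dimensional space of polynomials of degree at most $n$ restricted to $\mathbb S$. If $g\in\mathcal G_n$ is close enough to the constant $1/n$, its positively homogeneous extension has positive definite Hessian on the tangent spaces of $\mathbb S$. The extension is then convex, so it is the support function of a convex body $B_g\subset X$.

For large $n$, the map $g\mapsto\mathbb E\,\chi(\nu+\xi+B_g)$ is defined near the constant $1/n$, and it is Lipschitz by Lemma 2. By Rademacher's theorem, it has a derivative $P_n:\mathcal G_n\to X$ at some $g_n$ with $\|g_n\|_\infty\le2/n$. Lemma 2 gives
$$\|P_ng\|\le\Gamma\big(2\alpha\,d(i,j)+\beta\bar d\big)\quad\text{whenever }|g(u)|\le\alpha|u_i-u_j|+\beta\text{ on }\mathbb S.\tag{7}$$
In particular, the maps $P_n$ are uniformly bounded for the supremum norm. A subsequence converges on all polynomials. By the Stone–Weierstrass theorem, the limit extends to a linear map $P:C(\mathbb S)\to X$ that also satisfies (7).

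Adding $\langle\cdot,y\rangle$ to a support function translates the body by $y$. Hence
$$P_n\langle\cdot,y\rangle=-\int\chi(\nu+\xi+B_{g_n})\,\partial_y\kappa(\xi)\,d\xi.$$
Since $B_{g_n}$ shrinks to the origin, this tends to $s'(\nu)y$.

By the Riesz representation theorem, $Pg=\int g(u)k(u)\,d\pi(u)$ for a finite measure $\pi$ and a bounded map $k:\mathbb S\to X$. This gives the first part of (6). For the second, apply (7) to $g(u)=\phi(u)(u_i-u_j)$, pair with $\sigma$, and take the supremum over continuous $\phi$ with $|\phi|\le1$. □

### 4.2 The Diamond Metric

**Cells and Branches:** Start with one edge of length 1, directed from a *bottom* vertex to a *top* vertex. At each step $q=1,\dots,J$, replace every edge by two parallel directed paths, each made of two edges of length $2^{-q}$. The result is the diamond graph $D_J$. Its vertices are our labels, and $d$ is its shortest-path metric. There are $2+\frac23(4^J-1)\le4^J$ labels.

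A *cell* of level $q$ is the subgraph that grows from an edge present after step $q$. Its length is $|Q|=2^{-q}$. The whole graph is the cell of level 0, and the edges of $D_J$ are the cells of level $J$.

A *branch* of level $q$ grows from a two-edge path created at step $q$. It consists of two cells in series, and its midpoint is a vertex of level $q$. The top and bottom vertices have level 0. Each cell $Q$ of level less than $J$ consists of two parallel branches $Q^+$ and $Q^-$. Sums over $Q$ run over these cells. A cell or branch is attached to the rest of the graph only at its two ends, and its other vertices are called *interior*.

**Distributions:** Choose parameters $p_Q\in[-\frac13,\frac13]$, and give $Q^\pm$ the weight $(1\pm p_Q)/2\in[\frac13,\frac23]$. The *width* $\omega$ of a cell or branch is the product of the weights of all branches containing it. The edge widths inside a cell or branch form a flow between its ends, whose value is its width. Also $\sum_e\omega(e)2^{-J}=1$.

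Let $\nu_p$ be the law of a uniformly chosen endpoint of an edge drawn with probability $\omega(e)2^{-J}$. Put
$$y_Q=\frac1{|Q|}\frac{\partial\nu_p}{\partial p_Q}\in X.$$
This vector is supported on $Q$. For an edge $e$ of $Q$, we have $|\partial\omega(e)/\partial p_Q|\le\frac32\omega(e)$. Therefore
$$|\langle\mathbb 1_S,y_Q\rangle|\le\frac3{2|Q|}\sum_{e\subset Q,\ e\cap S\ne\emptyset}\omega(e)2^{-J}\le\frac32\,\omega(Q).\tag{8}$$

**Test Functions:** For a branch $v$, let $\varphi_v$ be the tent function that vanishes outside the interior of $v$, has slope $+1$ on the edges of its first cell, and has slope $-1$ on those of its second. Put $\Psi_Q=\varphi_{Q^+}-\varphi_{Q^-}$.

Fix an edge $e$. Let $\hat\varphi_q$ be the tent of the level-$q$ branch containing $e$, with its sign chosen to give slope $+1$ on $e$. Put $\hat\varphi_{J+1}=0$. For a branch $v$ not containing $e$, let $\ell(v,e)\ge1$ count the branches that contain $v$ but not $e$, including $v$ itself. With independent uniform signs $\epsilon$, define
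$$\sigma_e=\sum_{q=1}^J\epsilon_q(\hat\varphi_q-\hat\varphi_{q+1})+\sum_{v\not\supset e}\epsilon_v\,\ell(v,e)^{-2}\varphi_v.$$

The function $\sigma_e$ is always 5-Lipschitz. To see this, consider an edge that shares exactly $n$ branches with $e$. On that edge, $\hat\varphi_q$ has slope $1$ for $q<n$, slope $\pm1$ for $q=n$, and slope $0$ for $q>n$. So the first sum has slope at most 3 in absolute value, and the second at most $\sum_mm^{-2}<2$.

For $k\in X$, define $N_e(k)\ge0$ by
$$N_e(k)^2=\sum_q\langle\hat\varphi_q-\hat\varphi_{q+1},k\rangle^2+\sum_{v\not\supset e}\ell(v,e)^{-4}\langle\varphi_v,k\rangle^2.$$
Khintchine's inequality gives $N_e(k)\le\sqrt2\,\mathbb E|\langle\sigma_e,k\rangle|$.

The next lemma is a Sobolev-type inequality. The use of such inequalities to constrain linear structure goes back to Kislyakov [14], and was developed for transportation cost spaces in [15,16,9]. The reduction to connected sets with connected complement is standard. What our argument needs in addition is a test function that depends on the edge. We write $e^+$ and $e^-$ for the ends of $e$.

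**Lemma 4.** *For all $p$, all $u\in\mathbb R^M$ and all $k\in X$,*
$$\sum_Q|\langle u,y_Q\rangle|\,|\langle\Psi_Q,k\rangle|\le C\sum_e\omega(e)\,|u_{e^+}-u_{e^-}|\,N_e(k).\tag{9}$$

*Proof.* **Reduction.** As a function of $u$, the left side is a seminorm that vanishes on constants. The right side is the integral of its values on the indicators of the level sets $\{u>t\}$. So it suffices to treat $u=\mathbb 1_S$.

The edge boundary $\partial S$ is the disjoint union of the boundaries of the components of $S$. If $S$ is connected, each component of its complement has a connected complement. Splitting twice, we may therefore assume that $S$ and $M\setminus S$ are both nonempty and connected. We may also assume that the bottom vertex is not in $S$.

Choose a vertex of $S$ of least level $q_0$. We define a region $R$ with two *halves*.

- If $q_0\ge1$, let $R$ be the branch with this midpoint. Its ends are not in $S$, so $S$ lies in its interior. Its halves are its two cells.
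- If $q_0=0$, the chosen vertex is the top. Let $R$ be the whole graph. Its halves are its two branches.

Put $W=\omega(R)$. Each half has one end in $S$ and one end outside, so it contains edges of $\partial S$ of total width at least $W/3$. Let $e$ and $e'$ minimize $N_\cdot(k)$ among these edges in the two halves, and put $N=N_e(k)+N_{e'}(k)$. The sum on the right of (9) is at least $WN/3$. It remains to bound the left side by $CWN$.

Call a cell *split* if $\mathbb 1_S$ is not constant on it. Only split cells contribute. Each of them either lies inside $R$ or strictly contains $R$.

**Cells inside $R$.** Neither the chosen vertex nor the bottom vertex is interior to such a cell. Since $S$ and its complement are connected, the cell is split exactly when its ends lie on opposite sides. Hence each branch of a split cell contains exactly one split cell of the next level, and the total width of split cells is preserved from level to level.

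For $m\ge1$, the split cells of level $q_0+m-1$ therefore have total width at most $2W$. Each has width at most $(2/3)^{m-1}W$. Thus, over these cells,
$$\sum\omega(Q)^2\le2(2/3)^{m-1}W^2.$$
Each of their branches $v$ lies in one half of $R$, so $\ell(v,e)=m$ or $\ell(v,e')=m$. It follows that
$$\sum\langle\Psi_Q,k\rangle^2\le2m^4N^2.$$
By (8) and the Cauchy–Schwarz inequality, this level contributes at most $3m^2(2/3)^{(m-1)/2}WN$.

**Cells strictly containing $R$.** There is one such cell $Q$ at each level $q_0-m$, for $1\le m\le q_0$. All edges meeting $S$ lie in $R$, and the edges of $R$ have total probability $2^{1-q_0}W$. So (8) gives $|\langle\mathbb 1_S,y_Q\rangle|\le3\cdot2^{-m}W$.

The branch of $Q$ that misses $e$ has $\ell(\cdot,e)=1$. Up to sign, the tent of the other branch is
$$\sum_{q=q_0-m+1}^{q_0}(\hat\varphi_q-\hat\varphi_{q+1})+\hat\varphi_{q_0+1},$$
where the hats refer to $e$. The last term is either zero or, up to sign, the tent of a branch with $\ell(\cdot,e')=1$. Therefore
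$$|\langle\Psi_Q,k\rangle|\le(m+1)N_e(k)+N_{e'}(k)\le(m+1)N.$$
This cell contributes at most $3(m+1)2^{-m}WN$.

Both series converge when summed over $m$. □

**Lemma 5.** *If $A$ has a $U$-expansion, then $\sum_Q|\langle\Psi_Q,Ay_Q\rangle|\le CU$ for every $p$.*

*Proof.* Integrate (9) against $\pi$, and apply Khintchine's inequality and (6):
$$\sum_Q|\langle\Psi_Q,Ay_Q\rangle|\le\sqrt2\,C\sum_e\omega(e)\,\mathbb E\!\int|u_{e^+}-u_{e^-}|\,|\langle\sigma_e,k\rangle|\,d\pi\le5\sqrt2\,CU\sum_e\omega(e)2^{-J}.$$
The last sum equals 1. □

The final step uses an integration by parts familiar from fingerprinting arguments in differential privacy [17].

**Theorem 3.** *The metric of $D_J$ satisfies $\Gamma(d)\ge cJ$. Consequently, the supremum of $\Gamma(d)$ over metrics on $L$ labels is $\Theta(\log L)$.*

*Proof.* Choose $r>0$ smaller than every entry of every $\nu_p$, and construct $s$ as in Section 4.1. Let the $p_Q$ be independent and uniform on $[-\frac13,\frac13]$. Define a function on labels by
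$$H_p=\sum_Qp_Q\,\Psi_Q/|Q|.$$
We estimate $\mathbb E\langle H_p,s(\nu_p)\rangle$ from both sides.

**Upper estimate.** The function $\psi(t)=(\frac19-t^2)/2$ vanishes at $\pm\frac13$, and $\psi'(t)=-t$. Integrating by parts in each $p_Q$, and then using Lemmas 3 and 5, gives
$$\mathbb E\langle H_p,s(\nu_p)\rangle=\mathbb E\sum_Q\psi(p_Q)\,\langle\Psi_Q,s'(\nu_p)y_Q\rangle\le C\Gamma.\tag{10}$$

**Lower estimate.** A label $i\sim\nu_p$ can be sampled by descending through the cells. At step $q$, in the current cell $Q_q$, choose the branch of sign $b_q$ with probability $(1+b_qp_{Q_q})/2$. Then choose one of its two cells uniformly. After step $J$, choose an endpoint uniformly.

Let $\eta$ be the distance of $i$ from the bottom vertex. Only the visited cells contribute to $H_p(i)$, so
$$H_p(i)=\sum_{q=1}^Jb_q\,p_{Q_q}\,\tau_q,\qquad\tau_q=\operatorname{dist}(2^{q-1}\eta,\mathbb Z).$$
Each step uses a fresh parameter, and $\eta$ depends only on the uniform choices. Hence the variables $b_qp_{Q_q}$ are independent of each other and of $\eta$. Their mean is $\mathbb E\,p_Q^2=1/27$.

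Modulo 1, $\eta$ is uniform on the multiples of $2^{-J}$. The shift $\eta\mapsto\eta+2^{-q}$ replaces $\tau_q$ by $\frac12-\tau_q$ and fixes $\tau_{q'}$ for $q'>q$. So the $\tau_q$ have mean $\frac14$ and are uncorrelated. The summands of $H_p(i)$ are therefore uncorrelated, with mean $1/108$ and absolute value at most $1/6$. This gives
$$\mathbb E\big\langle(H_p-J/108)^2,\nu_p\big\rangle\le J/36.$$
Since $s(\nu_p)$ is a probability vector and $s(\nu_p)\le\Gamma\nu_p$, the Cauchy–Schwarz inequality yields
$$\mathbb E\langle H_p,s(\nu_p)\rangle\ge\frac J{108}-\frac{\sqrt{\Gamma J}}6.\tag{11}$$
Together, (10) and (11) give $\Gamma\ge cJ$.

For general $L\ge4$, take $J=\lfloor\log_4L\rfloor$ and extend the metric arbitrarily to $L$ points. Give the new labels a unary cost tending to infinity. Then $F^*$ tends to its old value, while $F_\Delta$ does not exceed its old value, by Lemma 1. So adding labels does not decrease $\Gamma$. Theorem 2 supplies the matching upper bound. □

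A basis $k_1,\dots,k_{L-1}$ of $X$ is *$U$-unconditional* if changing the signs of coefficients multiplies the norm by at most $U$.

**Corollary 1.** *If the transportation cost space $(X,\|\cdot\|)$ of $D_J$ has a $U$-unconditional basis, then $U\ge cJ$.*

*Proof.* Let $u_n$ be the coordinate functionals of the basis. Applying unconditionality to $\delta_i-\delta_j$ shows that counting measure on the pairs $(u_n,k_n)$ is a $U$-expansion of the identity.

The cell $Q$ is visited with probability $\omega(Q)|Q|$, and each of its two tents has mean $|Q|/4$ on its own branch. Thus $\langle\Psi_Q,\nu_p\rangle=p_Q\,\omega(Q)|Q|^2/4$, and so $\langle\Psi_Q,y_Q\rangle=\omega(Q)|Q|/4$. These numbers sum to $1/4$ on each of the $J$ levels. Lemma 5 gives $J/4\le CU$. □

### 4.3 Discussion

**Sharpness:** The Banach–Mazur distance from this space to $\ell_1^{L-1}$ is $\Theta(J)$ [8]. Corollary 1 implies the lower half of that estimate. The upper half shows that Corollary 1 has the right order.

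**Labels in $\ell_1$:** Both $F^*$ and $F_\Delta$ are monotone and homogeneous in $\theta$. So distorting a metric by a given factor changes $\Gamma$ by at most that factor. Diamond graphs embed in $\ell_1$ with bounded distortion [18]. The logarithmic loss therefore also occurs for vector labels with $\ell_1$ distances.

**Scope:** Theorem 3 applies to every family of trees, including those of [1]. Its instances come from minimax and compactness arguments, and we give no bound on their size. Theorems 1 and 2 concern the value that can be reached, and their families of trees can be very large. All results refer to the costs as given. Adding constants to the unary tables enlarges the simplexes, but it also enlarges the coefficients $|\theta_i|$ in the convergence rate of [1].

## 5 Examples

Two small instances show why the hypotheses of Section 3 are needed.

**A Fixed Decomposition:** Take a path $a,b,c$ with two labels and unit Potts weights. Let $\theta_a=(0,1)$, $\theta_b=(0,0)$ and $\theta_c=(1,0)$. Then $F^*=1$. If the slaves are the two edges, each has a constant labeling of energy zero under every multiplicative splitting. The choice of trees thus matters for the entropy phase, although it does not affect the unrestricted dual.

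**Nonmetric Costs:** Take three labels, zero unary costs, and three triangles $ab_ic_i$, $i=1,2,3$, sharing the node $a$. The edges at $a$ have unit Potts costs. The edge $b_ic_i$ costs 0 if exactly one of its ends has label $i$, and 1 otherwise.

An LP solution of cost zero would have $x_{a,i}=\frac12$ for all three labels, so $F^*>0$. On the other hand, let every set in (A1) and (A2) consist of the three point masses, and let $z$ be the indicator of the terms of cost zero. This $z$ is admissible, so $F_\Delta=0$. Hence no finite ratio holds for general pairwise costs. This reflects the known gap between arc consistency and the LP relaxation [19].

## 6 Conclusion

We have determined how much of the LP bound is within reach of entropy projection. With suitable unrolled trees, nonnegative shares suffice for Potts models and convex priors. For general metrics, negative shares improve the bound by a factor of order $\log L$ in the worst case, whatever trees are used. Two questions remain open. One is the order of $\Gamma(d)$ for the two-dimensional label grids used in motion estimation. The other is the ratio for Potts models when the slaves must be subtrees of $G$.

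## References

1. Luong, D.V.N., Parpas, P., Rueckert, D., Rustem, B.: Solving MRF minimization by mirror descent. In: ISVC 2012, LNCS 7431, pp. 587–598 (2012)
2. Wainwright, M.J., Jaakkola, T.S., Willsky, A.S.: MAP estimation via agreement on trees: message-passing and linear programming. IEEE Trans. Inf. Theory 51, 3697–3717 (2005)
3. Komodakis, N., Paragios, N., Tziritas, G.: MRF energy minimization and beyond via dual decomposition. IEEE Trans. Pattern Anal. Mach. Intell. 33, 531–552 (2011)
4. Katz, M., Domshlak, C.: Optimal admissible composition of abstraction heuristics. Artificial Intelligence 174 (2010)
5. Pommerening, F., Helmert, M., Röger, G., Seipp, J.: From non-negative to general operator cost partitioning. In: AAAI (2015)
6. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49 (2002)
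7. Chekuri, C., Khanna, S., Naor, J., Zosin, L.: A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J. Discrete Math. 18 (2005)
8. Dilworth, S.J., Kutzarova, D., Ostrovskii, M.I.: Lipschitz-free spaces on finite metric spaces. Canad. J. Math. 72 (2020)
9. Gartland, C., Ostrovskii, M.: Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852 (2026)
10. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003)
11. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69 (2004)
12. Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. 11 (1964)
13. Przesławski, K., Yost, D.: Continuity properties of selectors and Michael's theorem. Michigan Math. J. 36 (1989)
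14. Kislyakov, S.V.: Sobolev imbedding operators and the nonisomorphism of certain Banach spaces. Funct. Anal. Appl. 9 (1975)
15. Naor, A., Schechtman, G.: Planar earthmover is not in $L_1$. SIAM J. Comput. 37 (2007)
16. Baudier, F., Gartland, C., Schlumprecht, T.: $L_1$-distortion of Wasserstein metrics: a tale of two dimensions. arXiv:2208.13879 (2022)
17. Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S.: Robust traceability from trace amounts. In: FOCS (2015)
18. Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica 24, 233–269 (2004)
19. Werner, T.: A linear programming approach to max-sum problem: a review. IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007)
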